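# Tight Bounds for Quantum-Inspired Support Vector Machines with Non-Linear Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Bao and Huang gave a quantum-inspired algorithm for the least squares support vector machine (LS-SVM) with a linear kernel and no bias. They sketched extensions to non-linear kernels and to a bias term, and left their complexity open. We give matching upper and lower bounds on the number of data accesses needed to classify a typical point. For every continuous dot-product kernel on unit vectors, the cost of the LS-SVM with bias is governed by an explicit function of the kernel's modulus of continuity. Let $R$ be the trace of the kernel matrix divided by the ridge. The cost is $\tilde\Theta(pR^2)$ for the polynomial kernel of degree $p$ and for the radial basis function (RBF) kernel of width $p^{-1/2}$. It is $\tilde\Theta(R^{\max\{2,2/\nu\}})$ for $\exp(-\|x-x'\|^\nu)$, and it is exponential in $R$ for some continuous kernels. The bias also has a price: without it, the cost for the RBF kernel falls to $\tilde\Theta(R^2+pR)$.

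## I. Introduction

In 2014, Rebentrost, Mohseni and Lloyd proposed a quantum algorithm for the LS-SVM whose cost is logarithmic in the size of the data [1]. In 2018, Tang showed that length-square sampling can give classical algorithms the same advantage [2]. Ding, Bao and Huang then dequantized the LS-SVM by sampling the data matrix in place of the kernel matrix [3]. Their analysis covers the linear kernel with zero bias. In Sections VII-C and VII-D they propose to sample tensor powers for polynomial kernels, to approximate other continuous kernels by polynomials, and to treat the bias by similar means. They leave the cost of these extensions to future work.

The linear theory has since advanced a long way. Chia *et al.* treated the linear LS-SVM with bias [4]. Bakshi and Tang obtained a quartic dependence on the normalized Frobenius norm for singular value transformation [5]. Mande and Shao proved quadratic lower bounds [6], and Chakrabarti *et al.* recently proved a nearly quartic lower bound for sampling from the solution of a linear system [7].

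Less is known about what a non-linear kernel adds. The lower bounds in [8], [9] count kernel evaluations, so they do not see the cost of obtaining these from the data. The feature sampling of [10] reads the whole input. The kernel algorithms of Clarkson, Hazan and Woodruff [11] visit every data point, and they pay a multiplicative factor that depends on the degree or the width.

Here we determine the cost of the two extensions proposed in [3]. Theorem 1 treats the LS-SVM with bias for every dot-product kernel. It shows that tensor-power sampling is optimal for polynomial kernels, that Laplace-type kernels cost no more than the linear kernel up to logarithms, and that continuity alone gives no polynomial bound. Since $R$ is a squared normalized Frobenius norm, the quartic barrier of the linear theory corresponds to $R^2$, and our lower bounds exceed it by unbounded factors. Theorem 2 shows that removing the bias changes the complexity. For the RBF kernel with $p=R$, the cost is $\tilde\Theta(R^3)$ with a bias and $\tilde\Theta(R^2)$ without one.

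Several ingredients come from earlier work. The first algorithm combines tensor-power sampling [3], [10], random Taylor degrees [12], ridge leverage scores [13] and the idea of multilevel Monte Carlo [14]. The second uses local expansions as in the fast Gauss transform [15], a Combes–Thomas argument [16] and exponential-shift clustering [17]. Hidden signs of fixed magnitude, mixed by a Hadamard matrix, are used for lower bounds in [7]. Our main hard instance adds a signal that the bias term exposes.

## II. Preliminary

### A. Notations

| Symbol | Meaning |
|---|---|
| $x_j,\ y_j$ | unit vectors in $\mathbb R^n$ and labels $\pm1$, for $j\le m$ |
| $K$ | kernel matrix |
| $\gamma^{-1}$ | ridge, as in [3] |
| $R$ | $\gamma m=\gamma\operatorname{Tr}K$ |
| $A\circ B$ | entrywise product |
| $C$ | a large absolute constant, not always the same |
| $\tilde O(\cdot)$ | hides a factor $(\log(2R)/\epsilon)^{O(1)}$ |

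### B. Least squares SVM

A kernel is a function $f(\langle x,x'\rangle)$, where
$$f(s)=\sum_{q\ge0}a_qs^q,\qquad a_q\ge0,\qquad \sum_q a_q=1.$$
By Schoenberg's theorem [18], these are all the continuous normalized dot-product kernels that are positive semidefinite on spheres of every dimension. The feature map is $\phi(x)=(\sqrt{a_q}\,x^{\otimes q})_q$.

The LS-SVM minimizes
$$\frac1m\sum_j\big(y_j-b-\langle w,\phi(x_j)\rangle\big)^2+\frac{\|w\|^2}{R}.\tag{1}$$
It classifies $x$ by the sign of $g(x)=b^*+\langle w^*,\phi(x)\rangle$. In the *general* LS-SVM the bias $b$ is free, and in the *zero-bias* LS-SVM it is $0$. The vector of values $g(x_j)$ is
$$y-\rho\,(PKP+\rho I)^{-1}Py,\qquad \rho=m/R,\tag{2}$$
where $P=I-\mathbf 1\mathbf 1^T/m$ in the general case and $P=I$ for zero bias.

**Definition 1.** Let $\omega(\delta)=1-f(1-\delta)$. When $R\,\omega(1)\ge1$, define
$$W_f(R)=\max\Big\{\frac{R^2\omega(\delta)^2}{\delta}\ :\ 0<\delta\le1,\ R\,\omega(\delta)\ge1\Big\}.$$

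For $0\le\delta\le1$, a termwise comparison gives
$$\tfrac12\sum_q a_q\min(1,q\delta)\le\omega(\delta)\le\sum_q a_q\min(1,q\delta).\tag{3}$$

For the general LS-SVM we assume $a_0=0$, and hence $\omega(1)=1$ and $R\ge1$. This loses nothing, because replacing $(f,R)$ by $\big((f-a_0)/(1-a_0),\,R(1-a_0)\big)$ changes neither $g$ nor $R\omega$.

### C. The sampling technique

**Definition 2.** An *access* reads a label, reads an entry of some $x_j$, or samples an index $i$ with probability $(x_j)_i^2$ for a chosen $j$. The *cost* of an algorithm is its worst-case number of accesses.

These are the operations of the data structure in [3]. Sampling a column by its norm is uniform sampling here.

**Definition 3.** An algorithm is given a uniformly random index $t$. It *evaluates within $\epsilon$* if its output $\hat g$ satisfies $\Pr[\,|\hat g-g(x_t)|>\epsilon\,]\le\epsilon$ on every dataset. It *classifies within $\epsilon$* if its output $\hat y=\pm1$ satisfies $\Pr[\,\hat y\,g(x_t)<-\epsilon\,]\le\epsilon$ on every dataset.

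Our algorithms evaluate, and our lower bounds hold for the easier task of classifying. The dual solution is $\alpha_j=\gamma(y_j-g(x_j))$, and $\|\alpha\|\le\gamma\sqrt m$. So the lower bounds also apply to providing query access to $\alpha$ with small constant relative error, which is the first goal in [3].

### D. The preliminary algorithms

*1) Row sampling.* We use the following form of [19, Theorem 3.1].

**Lemma 1 ([19]).** Let $Q$ be a positive definite quadratic form on a finite-dimensional space, and let $M\ge1$ and $0<\zeta<1$. Let $\xi_1,\dots,\xi_N$ be i.i.d. linear functionals with $\xi_1(v)^2\le MQ(v)$ and $\mathbb E\xi_1(v)^2\le2Q(v)$ for all $v$. If $N\ge CM\zeta^{-3}\log(2M/\zeta)$, then with probability at least $1-\zeta^2$,
$$\Big|\frac1N\sum_j\xi_j(v)^2-\mathbb E\xi_1(v)^2\Big|\le\zeta Q(v)\quad\text{for all }v.$$

For example, draw $N$ rows $\psi^T$ of a matrix $\Psi$ with probabilities proportional to their squared lengths. Put $G=\Psi^T\Psi$ and $\hat G=\frac{\|\Psi\|_F^2}{N}\sum\psi\psi^T/\|\psi\|^2$. If $\|\Psi\|_F^2\le M\rho$, the lemma gives
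$$-\zeta(G+\rho I)\preceq\hat G-G\preceq\zeta(G+\rho I).\tag{4}$$

*2) Difference sampling.*

> **Algorithm 1: Difference sampling.**
>
> **Input:** Data points $x,x'$ and a scale $p\ge1$. Write $u=\sqrt p\,(x-x')$.
>
> 1. Draw a Poisson$(4p)$ number of indices, each sampled from $x$ or from $x'$ with equal probability.
> 2. Keep each drawn index $i$ with probability $(x_i-x_i')^2/(2x_i^2+2x_i'^2)$.
>
> **Output:** The list $J=(i_1,\dots,i_q)$ of kept indices.

**Lemma 2.** Algorithm 1 makes $O(p)$ accesses in expectation, and it outputs $J$ with probability $e^{-\|u\|^2}\prod_au_{i_a}^2/q!$. For any $v$, the sum $\sum_av_{i_a}/u_{i_a}$ has mean $\langle u,v\rangle$ and variance at most $\|v\|^2$. For $\tau\le1$, $O(\tau^{-2})$ runs estimate $\|u\|$ within $\tau$ with probability $3/4$.

*Proof.* By thinning, the kept indices form a Poisson process with intensity $u_i^2$ at $i$. This gives the law, the mean and the variance. The average length $\bar q$ over $h$ runs has mean $\|u\|^2$ and variance $\|u\|^2/h$. For $u\ne0$ we have $|\sqrt{\bar q}-\|u\||\le|\bar q-\|u\|^2|/\|u\|$, so Chebyshev's inequality applies. ∎

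## III. Quantum-Inspired Kernel SVM Algorithms

Throughout, $\zeta=\epsilon^3/C$ and $N=\lceil R(\log(2R)/\zeta)^C\rceil$. Both algorithms take $z_1=x_t$ and draw further points $z_2,\dots,z_N$ uniformly and independently. Within the algorithms, $y_j$ is the label of $z_j$.

The first algorithm looks at high-degree features only where the data are dense, and it thins the sample there. Put
$$L=\lceil\log_2(R/\zeta^2)\rceil,\qquad\theta=\zeta^2/L,\qquad\Lambda=8\ln(R/\theta).$$
For $0\le\ell\le L$, define $\delta_\ell$ by $\omega(\delta_\ell)=2^{-\ell}$. Let $\phi_\ell$ be the part of $\phi$ of degree less than $1/\delta_\ell$. By (3),
$$\|\phi(z)-\phi_\ell(z)\|^2=\sum_{q\ge1/\delta_\ell}a_q\le2^{1-\ell}.\tag{5}$$

Let $\mu(z,r)$ be the fraction of data points within squared distance $r$ of $z$. A *density test* at level $\ell$ may answer "sparse" only if $\mu(z,\Lambda\delta_\ell)\le\theta2^\ell/R$. It may answer "dense" only if $\mu(z,2\Lambda\delta_\ell)\ge\theta2^{\ell-1}/R$. At least one answer is always allowed. The test is implemented in Section V.

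> **Algorithm 2: General LS-SVM with any kernel.**
>
> 1. **Sample points:** Choose $z_1,\dots,z_N$.
> 2. **Assign levels:** For each $j$, go through $\ell=1,2,\dots$. If $\ell=L$ or the test of $z_j$ answers "sparse", set $\ell_j=\ell$ and $\pi_j=2^{\ell-1}/N$, and stop. Otherwise, if $j\ne1$, discard $z_j$ with probability $1/2$. If it is not discarded, go to the next level.
> 3. **Sample features:** Let $\Psi$ have the columns $\sqrt{\pi_j}\,\phi_{\ell_j}(z_j)$ of the surviving points. Form $\hat G$ from $N$ sampled rows of $\Psi$.
> 4. **Solve:** Let $\bar y_j=\sqrt{\pi_j}\,y_j$, and let $P$ be the projection orthogonal to $(\sqrt{\pi_j})_j$. Calculate $\hat r=(I+RP\hat GP)^{-1}P\bar y$ and $\hat g_j=y_j-\hat r_j/\sqrt{\pi_j}$.
>
> **Output:** $\hat g_1$.

**Theorem 1.** There is an absolute constant $\epsilon_0>0$ such that the following holds for the general LS-SVM, for every kernel $f$ and every $R$ with $R\,\omega(1)\ge1$.

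(a) Algorithm 2 evaluates within $\epsilon$ at cost $\tilde O\big(W_f(CR/\epsilon^6)\big)$.

(b) Every algorithm that classifies within $\epsilon_0$ has cost $\Omega(W_f(R))$.

The implied constants do not depend on $f$. For fixed $\epsilon\le\epsilon_0$ and $R\ge2$, we obtain the following costs.

| Kernel | Order of $\omega(\delta)$ | Cost |
|---|---|---|
| $\langle x,x'\rangle^p$ | $\min(1,p\delta)$ | $\tilde\Theta(pR^2)$ |
| $\exp(-p\lVert x-x'\rVert^2/2)$, $p\ge1$ | $\min(1,p\delta)$ | $\tilde\Theta(pR^2)$ |
| $\exp(-\lVert x-x'\rVert^\nu)$, fixed $0<\nu\le2$ | $\delta^{\nu/2}$ | $\tilde\Theta(R^{\max\{2,2/\nu\}})$ |
| $\sum_{i\ge1}6(\pi i)^{-2}\langle x,x'\rangle^{2^i}$ | $1/\log(2/\delta)$ | $2^{\Theta(R)}$ |

The second algorithm treats the RBF kernel with zero bias. Put
$$d(j,l)=\sqrt p\,\|z_j-z_l\|,\qquad\rho=N/R,\qquad r_0=\sqrt{\ln(8N)}\,\ln(4N^2/\zeta),$$
and let $\Delta=(2r_0+4)/\zeta$ and $D=\Delta\ln(N/\zeta)$. Each index $c$ receives an independent exponential shift $\tau_c$ of mean $\Delta$. The *score* of $c$ at $j$ is $\tau_c-d(j,c)$. The *lead* of $c$ at $j$ is its score minus the best score of any other index at $j$.

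> **Algorithm 3: Zero-bias LS-SVM with the RBF kernel.**
>
> 1. **Sample points:** Choose $z_1,\dots,z_N$ and the shifts.
> 2. **Find a center:** Estimate every $d(1,j)$ within $1$. Let $c$ have the best estimated score at index $1$.
> 3. **Find its cluster:** Let $u_j=\sqrt p\,(z_j-z_c)$. Estimate each $\|u_j\|$ within $1$, and let $V$ contain the indices with estimate at most $2D+1$. Estimate $\langle u_j,u_l\rangle$ within $\zeta$ for all $j,l\in V$, which gives $d(j,l)$ within $1$. Let $\Gamma_c$ contain those $j\in V$ at which the estimated lead of $c$ over the other indices of $V$ exceeds $2$. If $1\notin\Gamma_c$, output $0$.
> 4. **Sample features:** Repeat $N$ times. Choose $l\in\Gamma_c$ uniformly and run Algorithm 1 on $z_l,z_c$ at scale $p$ to obtain $J$. Calculate the vector $\hat\psi_J$ obtained from $\psi_J=\big(e^{-\|u_j\|^2/2}\prod_a(u_j)_{i_a}/\sqrt{q!}\big)_{j\in\Gamma_c}$ by using the estimates of $\langle u_j,u_j\rangle$.
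> 5. **Solve:** Put $\hat K=\frac{|\Gamma_c|}N\sum\hat\psi_J\hat\psi_J^T/\|\hat\psi_J\|^2$. Calculate $\hat g=y_{\Gamma_c}-\rho(\hat K+\rho I)^{-1}y_{\Gamma_c}$.
>
> **Output:** $\hat g_1$.

**Theorem 2.** Consider the zero-bias LS-SVM with kernel $\exp(-p\|x-x'\|^2/2)$, where $p,R\ge1$.

(a) Algorithm 3 evaluates within $\epsilon$ at cost $\tilde O(R^2+pR)$.

(b) Every algorithm that classifies within $\epsilon_0$ has cost $\Omega(R^2+pR)$.

The upper bounds are proved in Sections IV and V, and the lower bounds in Section VI.

## IV. Accuracy

Repetition makes all tests and estimates in a run correct except with total probability $\zeta$. We therefore analyze the run in which any incorrect answer is replaced by a correct one. Theorems 3–5 are proved in Appendix A.

Let $(z,y)$ be a uniformly random data point with its label, and define
$$Q(w,b,s)=\mathbb E\big(sy-b-\langle w,\phi(z)\rangle\big)^2+\|w\|^2/R+s^2.$$
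We restrict $w$ to the span of the finitely many full and truncated feature vectors involved. The optimum $v^*=(w^*,b^*)$ minimizes $Q(\cdot,1)$. Comparison with $v=0$ gives $Q(v^*,1)\le2$ and $\|w^*\|^2\le R$.

Suppose that a quadratic form $\hat Q$ is within a factor $1\pm O(\zeta)$ of $Q$, and that $\hat v$ minimizes $\hat Q(\cdot,1)$. Then
$$\hat Q(\hat v-v^*,0)\le2Q(\hat v-v^*,0)=2\big(Q(\hat v,1)-Q(v^*,1)\big)=O(\zeta).\tag{6}$$
The same holds with $b$ omitted.

### A. Error of Algorithm 2

Let $\ell(z)$ be the random level that $z$ receives if it is never discarded.

**Theorem 3.** For all $w,b,s$,
$$\mathbb E\langle w,\phi(z)-\phi_{\ell(z)}(z)\rangle^2\le7\zeta^2\|w\|^2/R.\tag{7}$$
Moreover, whenever $\ell(z)=\ell$,
$$\big(sy-b-\langle w,\phi_\ell(z)\rangle\big)^2\le C(\Lambda+1/\theta)R\,2^{-\ell}\,Q(w,b,s).\tag{8}$$

Inequality (7) permits truncation at sparse points, and (8) permits thinning at dense points.

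Consider the *symmetric run*, in which $z_1$ may also be discarded. Set $\pi_j=0$ for discarded points, and let $e_j=\min\{1,(\hat g_j-g(z_j))^2\}$ for survivors. Given the points and their levels, the actual run is the symmetric run conditioned on the survival of $z_1$. That event has probability $2^{1-\ell(z_1)}$. Hence
$$\mathbb E_{\rm actual}\,e_1=\mathbb E_{\rm sym}[N\pi_1e_1]=\mathbb E_{\rm sym}\sum_j\pi_je_j.\tag{9}$$

In the symmetric run, define
$$\hat Q(w,b,s)=\sum_j\pi_j\big(sy_j-b-\langle w,\phi_{\ell_j}(z_j)\rangle\big)^2+\|w\|^2/R+s^2.$$
Its expectation is $Q$ with $\phi$ replaced by $\phi_{\ell(z)}$. By (7) and the triangle inequality, this expectation is $(1\pm O(\zeta))Q$. By (8), Lemma 1 applies with $M=C(\Lambda+1/\theta)R$. So $\hat Q=(1\pm O(\zeta))Q$ except with probability $\zeta^2$.

On this event, taking $(w,b,s)=(0,1,0)$ shows that $\|\Psi\|_F^2\le\sum_j\pi_j\le2$. Thus (4) holds with ridge $1/R$, except with a further probability $\zeta^2$.

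Let $\hat v=(\hat w,\hat b)$ minimize $\hat Q(\cdot,1)$. Write $g'_j=\hat b+\langle\hat w,\phi_{\ell_j}(z_j)\rangle$ and $g''_j=b^*+\langle w^*,\phi_{\ell_j}(z_j)\rangle$. Then $\sum_j\pi_je_j\le3(E_1+E_2+E_3)$, with the three errors below.

- The truncation error is $E_1=\sum_j\pi_j(g(z_j)-g''_j)^2$. By (7), its expectation is at most $7\zeta^2$.
- The point-sampling error is $E_2=\sum_j\pi_j(g''_j-g'_j)^2$. By (6), it is $O(\zeta)$.
- The feature-sampling error is $E_3=\sum_j\pi_j(g'_j-\hat g_j)^2$. The weighted residual of $\hat v$ is $r=(I+RPGP)^{-1}P\bar y$, so $E_3=\|r-\hat r\|^2$. By (4), $I+RP\hat GP$ is within a factor $1\pm\zeta$ of $I+RPGP\succeq I$. Their inverses differ by at most $2\zeta$ in norm, so $E_3\le8\zeta^2$.

Finally, $\mathbb E(\sum_j\pi_j)^2\le1+2^L/N\le2$. By Cauchy–Schwarz, the exceptional events contribute at most $2\zeta$ to (9). Hence (9) is $O(\zeta)$, and the error exceeds $\epsilon$ with probability $O(\zeta/\epsilon^2)\le\epsilon/3$.

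### B. Error of Algorithm 3

For $\Gamma\subseteq[N]$, let $K_\Gamma=(e^{-d(j,l)^2/2})_{j,l\in\Gamma}$, and let $g^\Gamma=y_\Gamma-\rho(K_\Gamma+\rho I)^{-1}y_\Gamma$ be the exact fit on $\Gamma$.

**Theorem 4.** For any $N$ points in any dimension and any $\rho\ge1$,
$$\big|(K_\Gamma+\rho I)^{-1}_{jl}\big|\le\frac2\rho\exp\Big(-\frac{d(j,l)}{\sqrt{\ln(8N)}}\Big).$$
If $\Gamma$ contains every $l$ with $d(j,l)\le r_0$, then $|g_j^\Gamma-g_j^{[N]}|\le\zeta$.

So the zero-bias fit is local. To analyze the clusters, imagine running Steps 3–5 for every $c$, with independent randomness and without the early exit.

**Theorem 5.** If all shifts are at most $D$, then the sets $\Gamma_c$ are disjoint, and $\Gamma_c$ contains every index at which $c$ has lead greater than $4$. With probability at least $1-\zeta$, some $c$ has lead greater than $2r_0+4$ at index $1$.

All shifts are at most $D$ with probability at least $1-\zeta$. Assume this, and assume that some $c$ has the stated lead. Then Step 2 finds $c$. The lead is a $2$-Lipschitz function of the point, so $\Gamma_c$ contains every $l$ with $d(1,l)\le r_0$. The error is at most $E_1+E_2+E_3$, where now
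$$E_1=|g(z_1)-g_1^{[N]}|,\qquad E_2=|g_1^{[N]}-g_1^{\Gamma_c}|,\qquad E_3=|g_1^{\Gamma_c}-\hat g_1|.$$

For $E_1$, apply Lemma 1 to the functionals $sy_j-\langle w,\phi(z_j)\rangle$ with $M=2R$. By (6), $\frac1N\sum_j(g(z_j)-g_j^{[N]})^2=O(\zeta)$ except with probability $\zeta^2$. The indices are exchangeable, so $\Pr[E_1>\epsilon/3]=O(\zeta/\epsilon^2)$.

Theorem 4 gives $E_2\le\zeta$.

For $E_3$, expanding $e^{\langle u_j,u_l\rangle}$ shows that $\sum_J\psi_J\psi_J^T=K_{\Gamma_c}$, where the sum is over all lists. By Lemma 2, Step 4 draws $J$ with probability exactly $\|\psi_J\|^2/|\Gamma_c|$. Since $|\Gamma_c|\le R\rho$, the corresponding $\hat G$ satisfies (4) except with probability $\zeta^2$.

We have $\hat\psi_J=\mathcal E\psi_J$ for a single diagonal matrix $\mathcal E$ with entries in $[e^{-\zeta/2},e^{\zeta/2}]$. Thus $\hat K=\mathcal EK'\mathcal E$ with $e^{-\zeta}\hat G\preceq K'\preceq e^\zeta\hat G$, and
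$$(\hat K+\rho I)^{-1}=\mathcal E^{-1}(K'+\rho\mathcal E^{-2})^{-1}\mathcal E^{-1}.\tag{10}$$
The matrix $K'+\rho\mathcal E^{-2}$ is within a factor $1\pm O(\zeta)$ of $K_{\Gamma_c}+\rho I$. Therefore $\|\hat g-g^{\Gamma_c}\|^2=O(\zeta^2|\Gamma_c|)$.

The clusters are disjoint. So, summed over all centers, the expected number of indices with error above $\epsilon/3$ is $O(\zeta^2N/\epsilon^2)$. By exchangeability, index $1$ is among them with probability $O(\zeta^2/\epsilon^2)$. The total failure probability is again at most $\epsilon/3$.

## V. Complexity

We bound the expected number of accesses. Stopping at $3/\epsilon$ times this bound gives a worst-case cost and adds $\epsilon/3$ to the failure probability.

### A. The density tests

To test $z$ at level $\ell$, draw $CR2^{-\ell}\theta^{-1}\log(NL/\zeta)$ uniform points $z'$. Using Lemma 2 at scale $1/\delta_\ell$, estimate each $\|z-z'\|/\sqrt{\delta_\ell}$ within $1/4$. Mark $z'$ if the estimate is at most $\sqrt\Lambda+1/4$. This marks all points within squared distance $\Lambda\delta_\ell$ and none beyond $2\Lambda\delta_\ell$.

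Answer "dense" if the marked fraction is at least $\frac34\theta2^\ell/R$. By Chernoff's bound, the answer is an allowed one with the required probability. The test takes $\tilde O(R2^{-\ell}/\delta_\ell)$ accesses. In expectation, at most $1+N2^{1-\ell}\le N2^{2-\ell}$ points reach level $\ell$.

### B. Sampling of features

To sample a row of $\Psi$, first choose a column $j$ by its squared norm, which is known. Next choose a degree $q<1/\delta_{\ell_j}$ with probability proportional to $a_q$. Finally sample $q$ indices from $z_j$, as in [3, Algorithm 4].

By (5), the degree lies in $[1/\delta_{\ell-1},1/\delta_\ell)$ with probability at most $2^{2-\ell}$, whichever column is chosen. Such a row vanishes on the points that do not reach level $\ell$. Each of its other entries takes fewer than $1/\delta_\ell$ accesses. Including the tests, the expected total for Algorithm 2 is
$$\tilde O\Big(\sum_{\ell=1}^L\frac{R^24^{-\ell}}{\delta_\ell}\Big)=\tilde O\big(W_f(2R/\zeta^2)\big),$$
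because $\omega(\delta_\ell)=2^{-\ell}\ge\zeta^2/(2R)$. This proves Theorem 1(a).

### C. Sampling of local features

In Algorithm 3, the distances from $z_1$ and from $z_c$ take $\tilde O(Np)$ accesses. For $j\in V$ we have $\|u_j\|\le3D$. By Lemma 2, $\tilde O(1)$ lists drawn for $u_j$ suffice to estimate $\langle u_j,u_l\rangle$ for all $l\in V$ at once.

Steps 3 and 4 therefore draw $\tilde O(N)$ lists in all. Each list takes $O(p)$ accesses to draw, has expected length at most $9D^2$, and is read on at most $N$ points. The total is $\tilde O(Np+N^2)$, which proves Theorem 2(a).

## VI. Lower Bounds

In this section a point with label $0$ stands for two identical points with opposite labels, and the other points are then doubled as well. This changes (1) only by a constant. So (2) applies, with $m$ counting the points before doubling.

Let $T$ be the cost of an algorithm. Its *transcript* $\mathcal T$ consists of $t$, its random bits and the answers it receives.

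**Lemma 3.** Suppose a random dataset has a fixed set of *probe* indices, comprising at least a third of all indices. Let $t$ be a uniform probe. Suppose that $Z$, given $t$, is a sum of independent uniform signs scaled to variance $1$, and that for some $\kappa>0$,
$$\Pr\big[\,|g(x_t)/\kappa-Z|>0.01\,\big]\le0.01.$$
If the algorithm classifies within $\epsilon\le\min\{\kappa/100,10^{-3}\}$, then $\mathbb E\big[\mathbb E(Z\mid\mathcal T)^2\big]\ge1/25$.

*Proof.* Outside an event of probability at most $0.013$ we have $\hat yZ\ge-0.02$, and hence $\hat yZ\ge|Z|-0.04$. Since $\mathbb EZ^4\le3$, Hölder's inequality gives $\mathbb E|Z|\ge1/2$. Therefore
$$\mathbb E[\hat yZ]\ge0.46-2\sqrt{0.013}>1/5.$$
The output $\hat y$ is a function of $\mathcal T$, so Cauchy–Schwarz finishes the proof. ∎

The conclusion persists if information is added to $\mathcal T$. In each application below, $\kappa$ is bounded below by an absolute constant, and this fixes $\epsilon_0$.

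For Theorem 1(b), let $\delta$ attain the maximum in Definition 1, and write $\omega=\omega(\delta)$. Fix absolute constants $C_0\gg C_1\gg1$.

### A. General LS-SVM when $R\omega\ge C_0$

Let $k$ be a power of two in $[C_1R\omega,2C_1R\omega)$, and put $\eta=k^{-1/2}$. Let $h_1,\dots,h_k$ be the rows of an orthogonal Hadamard matrix, whose entries are $\pm\eta$. We place them in the first $k$ coordinates of $\mathbb R^{2k}$, with standard basis $e_1,\dots,e_{2k}$. Let $s\in\{\pm1\}^k$ be uniform.

There are three groups of $2k$ points, each indexed by pairs $(c,\pm)$ with $c\le k$.

| Group | $u_j$ | $\sigma_j$ | Label |
|---|---|---|---|
| I | $\pm e_c$ | $\pm s_c$ | $0$ |
| II (probes) | $\pm h_c$ | $0$ | $0$ |
| III | $\pm e_{k+c}$ | $\pm1$ | $\pm1$ |

Put $U_{jl}=\langle u_j,u_l\rangle$. The matrix $(e^{-\delta(1-U_{jl})})_{j,l}$ is positive semidefinite with unit diagonal, so it is the Gram matrix of fixed unit vectors $v_j$. Given $s$, draw independent vectors $\chi_j\in\{\pm1\}^{n'}$ with independent entries of mean $e^{-\delta(1-\eta\sigma_j)}$. Here $n'=\lceil(k/\delta)^C\rceil$. The data points are
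$$x_j=v_j\otimes\chi_j/\sqrt{n'}.$$
In (2) we have $\rho=6k/R$. Put $\beta=\omega/\rho=\Theta(1/C_1)$.

**Theorem 6.** There is a number $\kappa=\Omega(\beta^2)$, independent of $s$, with the following property. With probability at least $0.999$, the vector of values of $g$ on group II is within Euclidean distance $O((\beta^3+\beta\eta)\sqrt k)$ of the vector whose $(c,\pm)$ entry is $\mp\kappa\langle h_c,s\rangle$.

The proof is in Appendix B. After division by $\kappa$, the root mean square error is $O(\beta+\eta/\beta)$. This is at most $10^{-4}$ when $C_0\gg C_1\gg1$. So Lemma 3 applies with $Z=\mp\langle h_c,s\rangle$.

The labels and the magnitudes of all entries are fixed. Thus only the signs of entries in group I depend on $s$. Reading a new entry of $\chi_j$ tosses a coin whose probability of $-1$ lies in $[\delta/8,1/2]$. This probability changes by at most $\delta\eta$ when $s_c$ is flipped. The Kullback–Leibler divergence between the two coins is therefore at most $16\delta\eta^2$. The chain rule bounds the mutual information by
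$$I(s;\mathcal T)\le16T\delta/k.$$

The likelihood of a transcript factors over the coordinates of $s$, even for adaptive queries. So these coordinates remain independent given $\mathcal T$. Let $\mu_c=\mathbb E(s_c\mid\mathcal T)$. Then $\operatorname{Var}(Z\mid\mathcal T)=1-\frac1k\sum_c\mu_c^2$, and Pinsker's inequality gives
$$\mathbb E\big[\mathbb E(Z\mid\mathcal T)^2\big]=\frac1k\sum_c\mathbb E\mu_c^2\le\frac{2I(s;\mathcal T)}k\le\frac{32T\delta}{k^2}.$$
By Lemma 3, $T=\Omega(k^2/\delta)=\Omega(W_f(R))$.

### B. General LS-SVM when $1\le R\omega<C_0$

Now $W_f(R)\le C_0^2/\delta$. Let $n=\lfloor2/\delta\rfloor$ and $x_+=\mathbf 1/\sqrt n$. Obtain $x_-$ by negating one uniformly random coordinate of $x_+$. For a uniform sign $s$, take the six labeled points
$$(x_+,1),\ (x_-,-1),\ (x_s,1),\ (x_s,-1),\ (x_{-s},1),\ (x_{-s},-1).$$
The last four are the probes.

Put $\omega'=\omega(2/n)\ge\omega$. The mean labels at $x_\pm$ are $\pm1/3$, and $\|\phi(x_+)-\phi(x_-)\|^2=2\omega'$. So $g(x_\pm)=\pm\kappa$, where $\kappa$ minimizes $(1/3-\kappa)^2+2\kappa^2/(R\omega')$. This gives $\kappa\ge1/9$, and Lemma 3 applies with $Z=\pm s$.

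Add to the transcript whether the hidden coordinate has been read in any point. This happens with probability at most $T/n$, and otherwise $s$ remains uniform. Hence $T\ge n/25=\Omega(W_f(R))$. This completes the proof of Theorem 1(b).

### C. Zero-bias LS-SVM with the RBF kernel

We use a random sign matrix followed by a Hadamard transform, as in [7], and we hide the coordinates that carry it.

Let $k$ be a power of two in $[C_1R,2C_1R)$, and let $S\in\{\pm1\}^{k\times k}$ be uniform. Group I has the vectors $u_j=\pm S_{*,c}/\sqrt k$ with labels $\pm1$. Group II, the probes, has the vectors $u_j=\pm h_c$ with label $0$. Take
$$x_j=\sqrt{1-1/p}\;e_0+u_j/\sqrt p,$$
where the $k$ coordinates of the $u_j$ are placed at uniformly random distinct positions among $n\ge T+pk$ coordinates other than $0$. Then $K_{jl}=e^{U_{jl}-1}$ with $U_{jl}=\langle u_j,u_l\rangle$, and $\rho=4k/R=\Theta(C_1)$.

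Call a vector *odd* if it has opposite values at $(c,+)$ and $(c,-)$ within each group. The label vector is odd. The matrix $K$ preserves odd vectors and acts on them as the entrywise function $e^{-1}\sinh U$. Entrywise powers of $U$ have norm at most $\|U\|$, by Schur's bound. Also $\|U\|\le2+2\|S\|^2/k=O(1)$ with probability at least $0.999$. On that event, (2) equals $Ky/\rho$ up to a vector of norm $O(\sqrt k/\rho^2)$.

At the probe $(c,\pm)$, the entry of $Ky$ is $\frac2e\sum_{c'}\sinh(\pm\langle h_c,S_{*,c'}\rangle/\sqrt k)$. This sum differs by $O(k^{-1/2})$ in expected absolute value from
$$Z=\pm k^{-1/2}\sum_{i,c'}(h_c)_iS_{ic'}.$$
So for large $C_1$, Lemma 3 applies with $\kappa=2/(e\rho)$.

Add the hidden positions to the final transcript. Unread entries of $S$ remain uniform, so $\mathbb E[\mathbb E(Z\mid\mathcal T)^2]$ is the expected fraction of $S$ that has been read. At most $T$ entries are read. Moreover, each access discovers a new hidden position with probability at most $1/p$, and each position carries $k$ entries of $S$. Hence $\min\{T,kT/p\}\ge k^2/25$. This proves Theorem 2(b).

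## VII. Discussion

### A. The cause of the gap

Near a center, each RBF feature is a short monomial times the common factor $e^{-\|u_j\|^2/2}$. The monomial is cheap to read, whereas the common factor is expensive to estimate precisely. With zero bias, (10) shows that small constant relative precision is enough.

The bias is a feature that lacks this factor. By comparing against it, the general LS-SVM can use variations of relative size $R^{-1/2}$ in the common factor. Section VI-A hides about $R$ such variations, and each takes about $pR$ accesses to detect. That dataset has rank $O(R)$, and with high probability its matrix $PKP+\rho I$ has condition number at most $2$.

### B. Unlabeled query points

The algorithms use the label $y_t$, but this can be avoided. Replace each point by $h=\lceil\epsilon^{-2}\rceil$ copies, one of them mislabeled, and keep $R$ fixed. This multiplies $g$ by $1-2/h$. Run the algorithm with accuracy $\epsilon/h$, giving the query point the label $+1$.

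Every point has a copy with that label, so the failure probability grows by at most a factor $h$. Since $\mathbb E\,g(x_t)^2\le1$, both the error and the failure probability remain $O(\epsilon)$.

### C. Scope of the bounds

We count data accesses. Both algorithms also form and solve a linear system of order at most $N$, which takes $\tilde O(R^3)$ arithmetic operations by standard methods. We have not optimized the dependence on $\epsilon$.

The upper bounds concern query points distributed like the data. The lower bounds apply as well to algorithms that handle arbitrary query points. Theorem 1(b) also survives if row norms and row sampling are provided, because the magnitudes of all entries in its datasets are fixed.

## VIII. Conclusion

The cost of the general LS-SVM under length-square sampling is governed by $W_f$, for every dot-product kernel. This settles how far the kernel extension proposed in [3] can be carried on normalized data. The zero-bias assumption of [3] affects the answer, since for the RBF kernel it saves a factor of about $\min\{p,R\}$. It remains open to characterize the zero-bias cost for every kernel, and to find the optimal cost for worst-case query points.

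## Appendix A: Proofs of the Theorems in Section IV

### A. Proof of Theorem 3

Write $\bar\phi_\ell=\phi-\phi_\ell$. For $\ell<L$, let $S_\ell$ be the set of data points at which "sparse" is an allowed answer. The norm of $\mathbb E[\mathbf 1_{S_\ell}(z)\,\bar\phi_\ell(z)\bar\phi_\ell(z)^T]$ equals the norm of the matrix
$$\tfrac1m\big(\langle\bar\phi_\ell(z),\bar\phi_\ell(z')\rangle\big)_{z,z'\in S_\ell}.$$
We bound its absolute row sums. By (5),
$$|\langle\bar\phi_\ell(z),\bar\phi_\ell(z')\rangle|\le2^{1-\ell}|\langle z,z'\rangle|^{1/\delta_\ell}.$$

The points of $S_\ell$ within squared distance $\Lambda\delta_\ell/4$ of $z$ are within squared distance $\Lambda\delta_\ell$ of each other. They therefore form at most a fraction $\theta2^\ell/R$ of the data. The same holds around $-z$. Every other point has $|\langle z,z'\rangle|\le1-\Lambda\delta_\ell/8$, so that $|\langle z,z'\rangle|^{1/\delta_\ell}\le\theta/R$.

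Each row sum is thus at most $2^{1-\ell}(2\theta2^\ell+\theta)/R\le5\theta/R$. The levels below $L$ contribute at most $5\zeta^2\|w\|^2/R$ to (7). Level $L$ contributes at most $2^{1-L}\|w\|^2\le2\zeta^2\|w\|^2/R$. This proves (7).

For (8), write $Q=Q(w,b,s)$ and $h=b+\langle w,\phi\rangle$. Then $\mathbb Eh^2\le2Q$ and $\|w\|^2\le RQ$. If $\ell(z)=\ell$, then
$$\mu(z,2\Lambda\delta_{\ell-1})\ge\theta2^{\ell-2}/R.$$
For $\ell\ge2$ this follows from the preceding test. For $\ell=1$ the ball contains all the data. So some $z'$ in this ball has $h(z')^2\le8R2^{-\ell}Q/\theta$.

If $q\ge1$, $0<\delta\le1$ and $0\le r\le\min\{2,\Lambda\delta\}$, then
$$1-(1-r)^q\le\Lambda\big(1-(1-\delta)^q\big).$$
For $r\le1$ this follows from monotonicity and concavity. For $r>1$ the left side is at most $r\le\Lambda\delta$. Taking $r=1-\langle z,z'\rangle$ and $\delta=\delta_{\ell-1}$ gives $\|\phi(z)-\phi(z')\|^2\le4\Lambda2^{-\ell}$. Finally,
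$$sy-b-\langle w,\phi_\ell(z)\rangle=sy-h(z')-\langle w,\phi(z)-\phi(z')\rangle+\langle w,\bar\phi_\ell(z)\rangle.$$
Each of the four terms obeys the bound in (8). For the first we use $R2^{-\ell}/\theta\ge1/2$. ∎

### B. Proof of Theorem 4

Put $\lambda=(\ln8N)^{-1/2}$. Fix a unit vector $v$, and let $s_j=\sqrt p\,\langle v,z_j\rangle$ and $H=\operatorname{diag}(e^{\lambda s_j})$. Write $(K_\Gamma)_{jl}=K^\perp_{jl}\,e^{-(s_j-s_l)^2/2}$, where $K^\perp$ is the RBF kernel matrix of the components orthogonal to $v$.

The symmetric part of $HK_\Gamma H^{-1}$ has entries $(K_\Gamma)_{jl}\cosh(\lambda(s_j-s_l))$. For a standard normal $\xi$,
$$e^{-s^2/2}\cosh(\lambda s)=e^{\lambda^2/2}\,\mathbb E[\cos(\lambda\xi)\cos(s\xi)].$$
The symmetric part therefore equals $e^{\lambda^2/2}\,\mathbb E[\cos(\lambda\xi)M_\xi]$, where $(M_\xi)_{jl}=K^\perp_{jl}\cos(\xi(s_j-s_l))$.

By the Schur product theorem, $0\preceq M_\xi\preceq NI$. Also $e^{\lambda^2/2}\le2$ and
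$$\Pr[\cos(\lambda\xi)<0]\le2e^{-\pi^2/(8\lambda^2)}\le\frac1{4N}.$$
So the symmetric part is at least $-I/2$, and
$$\|H(K_\Gamma+\rho I)^{-1}H^{-1}\|\le\frac1{\rho-1/2}\le\frac2\rho.$$
Choosing $v$ along $z_j-z_l$ gives the first claim.

For the second claim, let $K=K_{[N]}$, and let $a=(K_\Gamma+\rho I)^{-1}e_j$, extended by zero. Then $(K+\rho I)a=e_j+r$, where $r$ vanishes on $\Gamma$. For $l\notin\Gamma$, the bound $e^{-d^2/2}\le2e^{-\lambda d}$ and the triangle inequality give
$$|r_l|\le\sum_{i\in\Gamma}2e^{-\lambda d(l,i)}\cdot2e^{-\lambda d(i,j)}\le4Ne^{-\lambda r_0}=\zeta/N.$$
Hence $|g_j^\Gamma-g_j^{[N]}|=|y^T\rho(K+\rho I)^{-1}r|\le\sqrt N\,\|r\|\le\zeta$. ∎

### C. Proof of Theorem 5

Suppose $c$ has a positive lead at $j$ within a set of indices that contains $j$. Then its score at $j$ is at least $\tau_j\ge0$, and so $d(j,c)\le D$.

Estimated leads have error at most $2$. Therefore a lead greater than $4$ implies $j\in V$ and then $j\in\Gamma_c$.

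Conversely, let $j\in\Gamma_c$. Then $c$ has a positive lead at $j$ within $V$, so its score is nonnegative and $d(j,c)\le D$. Every $c'\notin V$ has $d(c,c')>2D$, hence $d(j,c')>D$ and a negative score at $j$. So $c$ has the strictly best score at $j$ among all indices. The sets $\Gamma_c$ are therefore disjoint.

For an exponential variable of mean $\Delta$, any real $r$ and any $a\ge0$,
$$\Pr[\tau_c>r+a]\ge e^{-a/\Delta}\Pr[\tau_c>r].$$
Condition on the other shifts and take $a=2r_0+4$. The probability that $c$ has lead above $a$ at index $1$ is then at least $e^{-\zeta}$ times the probability that it has a positive lead there. Summing over $c$ gives the last claim. ∎

## Appendix B: Proof of Theorem 6

*Derivatives of the kernel.* Let $F(r)=f(e^{-\delta r})=\sum_qa_qe^{-q\delta r}$. By (3), $1-F$ and the first three derivatives of $F$ are $O(\omega)$ on $[1,5]$. Put $A=-F'(3)$ and $B=F''(3)$. We claim that $A,B=\Omega(\omega)$.

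Consider the sum $\sum_qa_q\min(1,q\delta)$, which is at least $\omega$. Terms with $q\delta<1/64$ exist only if $64\delta<1$. In that case maximality of $\delta$ gives $\omega(64\delta)\le8\omega$. By (3), these terms contribute at most $2\omega(64\delta)/64\le\omega/4$.

Next, $\omega(\delta/64)\le\omega/8$. This follows from maximality if $R\,\omega(\delta/64)\ge1$, and from $R\omega\ge C_0\ge8$ otherwise. So the terms with $q\delta>64$ contribute at most $2\omega(\delta/64)\le\omega/4$.

The degrees with $1/64\le q\delta\le64$ therefore have total weight at least $\omega/2$. This proves the claim.

*The centered kernel matrix.* Put $Y_{jl}=\eta\sigma_j+\eta\sigma_l+U_{jl}$. For $j\ne l$, the mean of $\langle x_j,x_l\rangle$ given $s$ is $e^{-\delta(3-Y_{jl})}$. By Hoeffding's inequality, the choice of $n'$ and the bound on $F'$, with probability at least $0.999$,
$$K_{jl}=F(3-Y_{jl})+O(\omega\eta^3)\quad\text{for all }j\ne l.$$

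Let $\bar j$ be the index obtained by flipping the sign of $j$, and let $\Pi$ be the permutation matrix of this flip. For $l\notin\{j,\bar j\}$ we have $|Y_{jl}|\le3\eta$, so
$$K_{jl}=F(3)+AY_{jl}+\tfrac B2Y_{jl}^2+O(\omega\eta^3).$$
For the remaining entries, $Y_{jj}=1+O(\eta)$ and $Y_{j\bar j}=-1$. So on these entries $K$ differs from the same quadratic by $\alpha_1+O(\omega\eta)$ and $\alpha_2+O(\omega\eta)$ respectively, where $\alpha_1,\alpha_2=O(\omega)$ do not depend on $j$.

Now expand $Y_{jl}^2$. Centering by $P$ removes all terms that depend on at most one of the two indices. Since $\|U\|=4$, the term $B\eta(\sigma_j+\sigma_l)U_{jl}$ has norm $O(\omega\eta)$. The entrywise remainders also have norm $O(\omega\eta)$, because $k\eta^3=\eta$. Thus $\|PKP-\bar K\|=O(\omega\eta)$, where
$$\bar K=P\Big(\alpha_1I+\alpha_2\Pi+AU+B\eta^2\sigma\sigma^T+\tfrac B2\,U\circ U\Big)P,\qquad\|\bar K\|=O(\omega).$$

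*The fitted values.* Call $v$ odd if $\Pi v=-v$. The vectors $y$ and $\sigma$ are odd. The matrix $P$ fixes odd vectors, $U$ maps them to odd vectors, and $U\circ U$ annihilates them. So for odd $v$,
$$\bar Kv=(\alpha_1-\alpha_2)v+AUv+B\eta^2\langle\sigma,v\rangle\sigma.$$

Since $Uy=2y$ and $\eta^2\langle\sigma,y\rangle=2$, we get
$$\bar Ky=(\alpha_1-\alpha_2+2A)y+2B\sigma,$$
which vanishes on group II. On that group, $\bar K^2y$ equals $2AB\,U\sigma$, whose $(c,\pm)$ entry is $\pm4AB\langle h_c,s\rangle$.

With $M=PKP/\rho\succeq0$, the vector (2) is
$$My-M^2y+M^3(I+M)^{-1}y.$$
This equals $\bar Ky/\rho-\bar K^2y/\rho^2$ up to a vector of norm $O((\beta^3+\beta\eta)\sqrt k)$. The theorem follows with $\kappa=4AB/\rho^2=\Omega(\beta^2)$. ∎

## References

[1] P. Rebentrost, M. Mohseni, and S. Lloyd, "Quantum support vector machine for big data classification," *Phys. Rev. Lett.*, vol. 113, 130503, 2014.

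[2] E. Tang, "A quantum-inspired classical algorithm for recommendation systems," in *Proc. STOC*, 2019.

[3] C. Ding, T.-Y. Bao, and H.-L. Huang, "Quantum-inspired support vector machine," arXiv:1906.08902.

[4] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, "Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning," arXiv:1910.06151.

[5] A. Bakshi and E. Tang, "An improved classical singular value transformation for quantum machine learning," arXiv:2303.01492.

[6] N. S. Mande and C. Shao, "Lower bounds for quantum-inspired classical algorithms via communication complexity," arXiv:2402.15686.

[7] S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul, "The quartic gap between quantum and dequantized algorithms for linear algebra is tight," arXiv:2610.42069.

[8] N. Cesa-Bianchi, Y. Mansour, and O. Shamir, "On the complexity of learning with kernels," arXiv:1411.1158.

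[9] M. Fernández, D. P. Woodruff, and T. Yasuda, "Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering," arXiv:1905.06394.

[10] D. P. Woodruff and A. Zandieh, "Near input sparsity time kernel embeddings via adaptive sampling," arXiv:2007.03927.

[11] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," arXiv:1010.4408.

[12] P. Kar and H. Karnick, "Random feature maps for dot product kernels," in *Proc. AISTATS*, 2012.

[13] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. NIPS*, 2015.

[14] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[15] L. Greengard and J. Strain, "The fast Gauss transform," *SIAM J. Sci. Stat. Comput.*, vol. 12, 1991.

[16] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

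[17] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.

[18] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, 1942.

[19] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, no. 4, 2007.
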